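\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Dm}{D_{\rm mmse}}
\newcommand{\Pm}{P_{\rm mmse}}
\newcommand{\Dh}{D_{\rm hex}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Hexagonal and Checkerboard Quantization for High-Rate
Rate-Distortion-Perception under Limited Common Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider fixed-rate coding of a source with a continuous positive density on a compact surface, such as two independent unit-circle samples. Distortion is squared error, perception is squared Wasserstein distance, the terminals share a uniform seed with a fixed number $N$ of values, and the rate tends to infinity. We show that the hexagonal space-filling gain is retained at every perception level if and only if $N=r^2+rs+s^2$ for some integers $r,s$. Our main result concerns the first excluded case, one shared bit. There the perception constraint is free to leading order exactly when its level is at least $3/5$ of the optimal unconstrained distortion. On an interval below this threshold we determine the optimal tradeoff over all codes in closed form. It is attained by the two colors of a rectangular checkerboard whose aspect ratio changes with the perception level, and no single encoder is optimal at two levels in this interval. The length of the interval is not explicit. The same formula is achievable, and is optimal among nested lattice pairs, down to perfect perception, where such pairs gain only $0.009$~dB over scalar quantization instead of the classical $0.167$~dB.
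\end{abstract}

\section{Introduction}
\label{sec:introduction}

In rate-distortion-perception (RDP) coding, the reconstruction must be close to the source both sample by sample and in distribution \cite{blau2019}. Common randomness lowers the cost of the second requirement. For quadratic Wasserstein perception, its effect is characterized in the limit of long blocks \cite{qu2025}, and for Gaussian sources this limit can be reached with lattices \cite{lei2025,gauss1,gauss2}. Much less is known about the best code in a fixed dimension.

In dimension one, the seed selects one of $N$ staggered quantizers \cite{theis2021,zhou2024,hussein2026}, and Zou, Hussein and Chen \cite{zou2026} proved that this is optimal on the unit circle. Their converse compares a code having $M$ messages with the best ordinary quantizers having $M$ and $MN$ points. They also showed, on the sphere with $M=N=2$, that the two optima can be incompatible. Tian \cite{tian2026} took the construction to dimension two, using a nearly triangular square-wrapped lattice and a similar sublattice for two unit-circle samples. He asked whether vector quantization provides the same space-filling gain with a perception constraint as without one, obtained this gain along paths on which $N$ is a perfect square, and left open which lattices are optimal for joint distortion-perception coding.

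The triangular lattice $A_2$ has a similar sublattice of index $N$ only when $N=r^2+rs+s^2$ \cite{conway1999}; such integers are called Loeschian. This leaves out a single shared bit. We ask whether the restriction belongs to the construction or to the coding problem, and what replaces $A_2$ when it applies.

We obtain three answers at high rate, for every source with a continuous positive density on a compact surface. First, the restriction belongs to the problem. Similar sublattices are optimal among all codes when $N$ is Loeschian, and for every other $N$ each code loses part of the gain when the perception constraint is tight. Second, for $N=2$ we find the exact perception level at which the loss begins, and the exact optimal tradeoff on an interval below it. It is attained by a rectangular checkerboard, and the optimal encoder must change with the perception level. Thus universal representations in the sense of \cite{zhang2021} do not exist with one shared bit. Third, for $N=2$ we find the best nested lattice pair at every perception level. We do not prove that it remains optimal among all codes outside the range just described.

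The main step is a sharp inequality for two arbitrary planar point sets and their union (Theorem~\ref{thm:planar}). It extends the hexagon theorem of L.~Fejes T\'oth \cite{fejestoth1953,newman1982}. Stability of that theorem is known \cite{gfejestoth2001,gruber2001,bourne2014}, and we use the same convexity and counting idea to prove the form we need. Stability alone does not identify the optimum, because to first order the second quantizer can slide freely along the Voronoi edges of the first. The checkerboard is selected at second order, by the deformation that the two quantizers induce in each other. A related competition between interlaced lattices, with a different energy and among periodic configurations, was studied by Mueller and Ho \cite{mueller2002}.

Section~\ref{sec:framework} gives the framework and the results. Section~\ref{sec:geometry} develops the planar geometry, and Section~\ref{sec:inequality} proves the two-quantizer inequality. Section~\ref{sec:coding} derives the coding theorems and compares them with scalar quantization, and Section~\ref{sec:conclusion} concludes. Two calculations are placed in the appendices.

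\section{High-Rate RDP Framework and Main Results}
\label{sec:framework}

\subsection{Codes and Anchors}

The source $X$ has a continuous positive density $\varphi$ with respect to area on a compact $C^1$ surface in $\R^d$, possibly with $C^1$ boundary. We write $|\cdot|$ for the Euclidean norm, and use $\|x\|^2=|x|^2/d$ in both the distortion and $W_2$. The seed $U_c$ is uniform on $N$ values and independent of $X$, the message $W$ takes at most $M$ values, and both terminals may use private randomness. Let $D^*(M,N,P)$ be the infimum of $\mathbb E\|X-\widehat X\|^2$ over all such codes with $W_2^2(P_X,P_{\widehat X})\le P$.

For a given encoder, put $X_{\rm mmse}=\mathbb E[X\mid W,U_c]$. Its distortion and perception anchors are
\[
\Dm=\mathbb E\|X-X_{\rm mmse}\|^2,\qquad \Pm=W_2^2(P_X,P_{X_{\rm mmse}}).
\]
The least distortion of any decoder at perception level $P$ is \cite{freirich2021,qu2025}
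\begin{equation}
\Dm+\bigl(\sqrt{\Pm}-\sqrt P\bigr)_+^2 .
\label{eq:interp}
\end{equation}
For $0<\tau<1$ we have $(x+y)^2\le x^2/\tau+y^2/(1-\tau)$, and therefore
\begin{equation}
\bigl(\sqrt{\Pm}-\sqrt P\bigr)_+^2\ \ge\ \tau\Pm-\frac{\tau P}{1-\tau},
\label{eq:tangent}
\end{equation}
with equality if and only if $P=(1-\tau)^2\Pm$.

Let $G(\Lambda)$ be the normalized second moment of a lattice, and let $G=G(A_2)=5/(36\sqrt3)$. Without a perception constraint, the optimal distortion is asymptotic to \cite{zador1982,gruber2001}
\[
\Dh(M)=\frac{2G}{dM}\Bigl(\int\sqrt\varphi\Bigr)^2 .
\]
For two unit-circle samples, $\Dh=2\pi^2G/M$, and the rates of \cite{tian2026} are $R=\frac12\log_2M$ and $C=\frac12\log_2N$. For $p\ge0$, let $\cD_N^-(p)$ and $\cD_N^+(p)$ be the lower and upper limits of
\[
\frac{D^*\bigl(M,N,p\,\Dh(M)\bigr)}{\Dh(M)},\qquad M\to\infty .
\]
We write $\cD_N(p)$ when they agree. As shown in Section~\ref{sec:coding}, a nested lattice pair $\Lambda_c\subset\Lambda_f$ of index $N$ achieves the normalized distortion
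\begin{equation}
\frac{G(\Lambda_c)}{G}+\left(\sqrt{\frac{G(\Lambda_f)}{NG}}-\sqrt p\right)_+^2 .
\label{eq:latticevalue}
\end{equation}

\subsection{Main Results}

\begin{theorem}\label{thm:allN}
For every $N\ge1$ and $p\ge0$,
\[
\cD_N^-(p)\ge1+\bigl(N^{-1/2}-\sqrt p\bigr)_+^2 .
\]
If $N$ is Loeschian, then $\cD_N(p)$ exists and equals this bound for all $p$. Otherwise the inequality is strict for every $0\le p<1/N$.
\end{theorem}

For $0\le\tau\le1$, define
\[
F(\tau)=\Bigl(1+\frac\tau{10}\Bigr)\sqrt{1+\tau},\qquad a_\tau=\sqrt{\frac3{1+\tau}} .
\]
The \emph{checkerboard} of aspect ratio $a$ is the pair $\Lambda_f=a\mathbb Z\times\mathbb Z$ and $\Lambda_c=\{(ai,j):i+j\text{ even}\}$. The function $F$ is increasing and strictly concave, so
\[
p(\tau):=(1-\tau)^2F'(\tau)=\frac{3(1-\tau)^2(4+\tau)}{20\sqrt{1+\tau}}
\]
decreases from $3/5$ to $0$. Set $\cD_{\rm cb}(p)=1$ for $p\ge3/5$, and
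\begin{equation}
\cD_{\rm cb}(p(\tau))=F(\tau)-\tau(1-\tau)F'(\tau)=\frac{20+10\tau+11\tau^2+3\tau^3}{20\sqrt{1+\tau}} .
\label{eq:curve}
\end{equation}

\begin{theorem}[One shared bit]\label{thm:main}
There is an absolute constant $p_0<3/5$ such that
\[
\cD_2(p)=\cD_{\rm cb}(p)\qquad\text{for all }p\ge p_0 .
\]
In particular, $\cD_2^-(p)=1$ if and only if $p\ge3/5$. No sequence of encoders attains $\cD_2$ at two distinct points of $[p_0,3/5)$.

For every $p\ge0$ we have $\cD_2^+(p)\le\cD_{\rm cb}(p)$, and $\cD_{\rm cb}(p)$ is the minimum of \eqref{eq:latticevalue} over all lattice pairs of index two. At $p=p(\tau)$ this minimum is attained by the checkerboard of aspect ratio $a_\tau$.
\end{theorem}

The converse rests on a geometric statement. For a finite nonempty set $A$ in a flat two-dimensional torus, let $d_A(x)$ be the distance from $x$ to $A$, and let $Q(A)=\int d_A(x)^2\dd x$.

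\begin{theorem}[Two-quantizer inequality]\label{thm:planar}
There is an absolute constant $\tau_0\in(0,1)$ such that, for $0\le\tau\le\tau_0$, every flat torus of area $S$, and all finite nonempty subsets $A,B$,
\[
\frac{Q(A)+Q(B)}2+\tau\,Q(A\cup B)\ \ge\ 2G\,F(\tau)\,\frac{S^2}{m},\qquad m=\frac{|A|+|B|}2 .
\]
\end{theorem}

Equality holds for the two colors of the checkerboard of aspect ratio $a_\tau$, on any torus on which they wrap. The case $\tau=0$ is the hexagon theorem.

\section{Planar Quantizer Geometry}
\label{sec:geometry}

Let $H$ be the triangular lattice of side $2$, and let $K$ be the union of the boundaries of its Voronoi hexagons. Put
\[
\lambda_0=\frac{10}9,\qquad \mu_0=\frac{10\sqrt3}9,\qquad c_*=\frac1{18\sqrt3},\qquad g_0=24c_*=\frac{4\sqrt3}9 .
\]
A cell of $H$ has area $2\sqrt3$ and second moment $\mu_0$. Subsets of a torus are identified with their periodic lifts to the plane, and counts are taken per period.

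\subsection{Triangle Decomposition and Stability}

Fix a periodic Delaunay triangulation of $A$. It has $2|A|$ triangles. To a side of a triangle $T$ attach its half-length $h$ and the angle $\theta$ for which the opposite angle of $T$ is $\pi/2-\theta$. The circumcenter lies at signed distance $h\tan\theta$ from this side. Summing over the three sides gives $\sum\theta=\pi/2$ and $\sum h^2\tan\theta=|T|$, the area of $T$. Define
\begin{equation}
V(T)=\sum\frac12\int_0^\theta h^4\sec^4\phi\dd\phi
=\frac{|T|}{12}\sum_i\ell_i^2-\frac{\prod_i\ell_i^2}{48|T|},
\label{eq:V}
\end{equation}
where the $\ell_i$ are the side lengths. This is the Voronoi functional of \cite{egmn2017}.

An edge $e$ receives angles $\theta,\theta'$ from its two triangles, and the Delaunay property says that $\theta+\theta'\ge0$. Joining the dual Voronoi edge to the two endpoints of $e$ gives a kite, and these kites tile the torus. The area of the kite and the integral of $d_A^2$ over it are
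\[
z_e=\int_{-\theta'}^{\theta}h^2\sec^2\phi\dd\phi,\qquad q_e=\frac12\int_{-\theta'}^{\theta}h^4\sec^4\phi\dd\phi .
\]
Hence $Q(A)=\sum_TV(T)$, and
\begin{equation}
Q(A)-\lambda_0S+\mu_0|A|=\sum_Te_0(T),\qquad e_0(T):=V(T)-\lambda_0|T|+\frac{\mu_0}2 .
\label{eq:excess}
\end{equation}
Call a triangle \emph{good} if all its side lengths are within $\eps$ of $2$, and \emph{bad} otherwise. Let $\rho(A)=\sum_{T\text{ bad}}e_0(T)$.

\begin{lemma}\label{lem:stability}
For sufficiently small $\eps>0$, every good triangle has $e_0(T)\ge0$, and $\rho(A)\ge0$. Each of the following is at most $C_\eps\rho(A)$: the number of bad triangles, their total area, $|\sum_{T\text{ bad}}V(T)|$, and the sum of $q_e$ over their sides. The $L$-neighborhood of their union has area at most $C_{\eps,L}\rho(A)$.
\end{lemma}

\begin{proof}
Let $c_1=16/27$ and $c_2=5\sqrt3/27-8\pi/81$. Then $e_0(T)$ is the sum over the sides of $T$ of
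\[
y(h,\theta)=\int_0^\theta\bigl(\tfrac12h^4\sec^4\phi-\lambda_0h^2\sec^2\phi\bigr)\dd\phi+c_1\theta+c_2 .
\]
Consider $Y=y(h,\theta)+y(h,\theta')$ with $\alpha=\theta+\theta'>0$. Put $J=\tan\theta+\tan\theta'$, $k=\cot\alpha+J/3$ and $t=\tan(\alpha/2)$. Integration gives $z_e=h^2J$ and $q_e=kz_e^2/2$. Also $J\ge2t$, with equality only for $\theta=\theta'$, so $k\ge k_\alpha:=(3+t^2)/(6t)\ge1/\sqrt3$. We obtain
\[
Y=\frac k2\Bigl(z_e-\frac{\lambda_0}k\Bigr)^2+\frac{\lambda_0^2}2\Bigl(\frac1{k_\alpha}-\frac1k\Bigr)+\psi(\alpha),
\qquad \psi(\alpha)=c_1\alpha+2c_2-\frac{\lambda_0^2}{2k_\alpha}.
\]
For $\alpha=0$ we have $Y=\psi(0+)$. Now $\psi(\pi/3)=0$, and
\[
\psi'(\alpha)=\frac{\lambda_0^2}2\left(\frac{4t^4}{(3+t^2)^2}-\frac1{25}\right)
\]
is strictly increasing and vanishes at $\pi/3$. Therefore $Y\ge0$, and $Y\to0$ forces $(h,\theta,\theta')\to(1,\pi/6,\pi/6)$. Since $z_e^2\le2\sqrt3q_e$, we also have $q_e+z_e\le C(1+Y)$.

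Taking $\theta'=\theta$ shows that $y(h,\theta)\ge0$ for $\theta\ge0$, which proves the claim for good triangles. Next, group the terms of $\rho(A)$ by edges. An edge between two bad triangles contributes $Y\ge0$. An edge between a good and a bad triangle contributes $y(h,\theta')$, where $\theta'$ belongs to the bad one. This is nonnegative if $\theta'\ge0$. If $\theta'<0$, then $Y$ exceeds an absolute positive constant while $y(h,\theta)=O(\eps)$, so it is again nonnegative.

Every bad triangle has a side with $|2h-2|>\eps$. Both triangles at that side are bad, and it contributes at least a positive constant depending on $\eps$. This bounds the number of bad triangles, and the next three bounds follow from $q_e+z_e\le C(1+Y)$. Finally, let $x$ lie in a good triangle and within $L$ of a bad one. A segment from $x$ to the latter first meets a bad triangle at a side or vertex shared with a good triangle. Thus $x$ is within $L+3$ of a vertex of a bad triangle, which gives the last bound.
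\end{proof}

\subsection{Lattice Pairs of Index Two}

\begin{lemma}\label{lem:lattices}
For $0\le\tau\le1$, every pair of index two satisfies $G(\Lambda_c)+\frac\tau2G(\Lambda_f)\ge GF(\tau)$. Equality holds for the checkerboard of aspect ratio $a_\tau$, for which $G(\Lambda_f)=2GF'(\tau)$.
\end{lemma}

\begin{proof}
A planar lattice has a nonobtuse Delaunay triangle $T$, and its normalized second moment is $V(T)/(4|T|^2)$. The second coset of $\Lambda_c$ contains the midpoint of a side of this triangle. Up to similarity, the vertices are $(0,\pm1)$ and $(a,y)$, the midpoint is the origin, $a>0$, $0\le y\le1$, and $a^2+y^2\ge1$. The triangle with vertices $(0,0),(0,1),(a,y)$ is nonobtuse, and is a Delaunay triangle of $\Lambda_f$. By \eqref{eq:V},
\begin{equation}
48a^3\Bigl[G(\Lambda_c)+\frac\tau2G(\Lambda_f)\Bigr]=(1+\tau)a^4+(4+\tau)a^2-1+y^2\bigl[2-y^2-\tau(1-y)^2\bigr].
\label{eq:pair}
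\end{equation}
The last bracket is at least $1$. Define
\[
\Psi_\tau(a)=\frac{(1+\tau)a^4+(4+\tau)a^2-1}{48a^3},\qquad
\Psi_\tau'(a)=\frac{(a^2-1)\bigl((1+\tau)a^2-3\bigr)}{48a^4}.
\]
On $a\ge1$ the minimum is $\Psi_\tau(a_\tau)=GF(\tau)$. For $a<1$ we use $y^2\ge1-a^2$. The right side of \eqref{eq:pair} is then at least $(1+\tau)a^4+(3+\tau)a^2\ge48a^3\Psi_\tau(1)$. The last assertion follows from $G(\Lambda_f)=(a^2+1)/(24a)$ at $y=0$.
\end{proof}

We also need the Hessian of $e_0$. Write the side lengths of $T$ as $2+\xi_i$, $i=0,1,2$, and put $s=\xi_0+\xi_1+\xi_2$ and $\zeta=2\xi_0-\xi_1-\xi_2$. Then
\begin{equation}
e_0(T)=\mathcal H(\xi)+O(|\xi|^3),\qquad \mathcal H(\xi)=c_*\Bigl[\frac{10}3s^2+\zeta^2+3(\xi_1-\xi_2)^2\Bigr].
\label{eq:hessian}
\end{equation}
Indeed, for $\xi_1=\xi_2$ we have $e_0=4G(|T|-\sqrt3)^2+4|T|^2(\Psi_0(a)-G)$. To first order $|T|-\sqrt3=s/\sqrt3$ and $a-\sqrt3=-\zeta/\sqrt3$, while $\Psi_0''(\sqrt3)=c_*/2$. Symmetry under permutation of the sides determines the remaining term.

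\subsection{Gain from One Additional Point}

The gain from adding a point $b$ to $A$ is
\[
g_A(b)=\int\bigl(d_A(x)^2-|x-b|^2\bigr)_+\dd x .
\]
A \emph{lozenge} is the union of two adjacent triangles. Their common side, with index $0$, is its \emph{base}. We place the base on the vertical axis with its midpoint at the origin. The other sides are the \emph{legs}, with indices $1,2$ on the right and $3,4$ on the left. In these coordinates write
\[
b=(v/\sqrt3,\ \eta).
\]
Let $\Gamma(\xi,v,\eta)$ be the gain of $b$ with respect to the four vertices alone, when the five lengths are $2+\xi_i$. If these vertices belong to $A$, then $g_A(b)\le\Gamma$. In $H$, the edge of $K$ dual to the base is $\{\eta=0,\ |v|\le1\}$.

\begin{lemma}\label{lem:gain}
\begin{enumerate}
\item[(a)] $g_H(b)\le g_0$, with equality if and only if $b\in K$.
\item[(b)] Near $(H,b)$ with $b\in K$, the gain is a $C^1$ function of all the points. Its differential at $(H,b)$, which is also that of $\Gamma$, is
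\begin{equation}
\sigma_0(v)\xi_0+\sigma(v)(\xi_1+\xi_2)+\sigma(-v)(\xi_3+\xi_4),
\label{eq:forces}
\end{equation}
where $\sigma_0(v)=c_*(28-12v^2)$ and $\sigma(v)=c_*(1+v)^2(5-v)$.
\item[(c)] $\Gamma$ is smooth near $\{\xi=0,\ |v|\le\frac12,\ \eta=0\}$, and $\partial_\eta^2\Gamma<0$ on this set.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:gain}. Part (a) explains the threshold in Theorem~\ref{thm:main}, since $(\mu_0-g_0)/\mu_0=3/5$.

A \emph{model} is a pair $(H,H+t)$ with $t\in K$, moved by any rigid motion. Exchanging the two sets gives another model, with the same $|v|$ and the same base direction. In a model, the lozenges of the points of the second set can be taken to be translates of one another, and they tile the plane. Summing \eqref{eq:forces} over these points gives the coefficient $\sigma_0(v)$ on each base and $\sigma(v)+\sigma(-v)$ on each leg. If each coefficient is split equally between the two adjacent triangles, every triangle receives the linear form
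\begin{equation}
\chi_v(\xi)=c_*\bigl[8s+3(1-v^2)\zeta\bigr],
\label{eq:charge}
\end{equation}
where side $0$ is parallel to the bases. At a vertex of $K$, that is, for $|v|=1$, there are three choices of base. Neither \eqref{eq:forces} nor \eqref{eq:charge} depends on the choice.

\section{Proof of the Two-Quantizer Inequality}
\label{sec:inequality}

The constants are chosen in the following order: a small $\delta$, then $L$ and $\gamma$, then a small $\eps$, and finally a small $\tau_0$. The letters $c,C$ and the $O(\cdot)$ terms denote absolute constants, and $C'$ may depend on $\eps$ and $L$. Passing to a finite cover of the torus does not change the inequality, so we may assume that all the discs used below are embedded.

\subsection{Reference Lozenge and Localization}

\paragraph{Reference Lozenge:}
Scale the checkerboard of aspect ratio $a_\tau$ so that the legs of its lozenge have length $2$. Its half-base $\beta$ satisfies $\beta^2=4(1+\tau)/(4+\tau)$, so its elongations are
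\[
\xi^*=\bigl(\tfrac34\tau+O(\tau^2),0,0,0,0\bigr).
\]
Each of its two triangles $T^*$ has area $\Delta=a_\tau\beta^2$. Define
\[
\lambda=8GF(\tau)\Delta=\lambda_0+\frac{17}{18}\tau+O(\tau^2),\qquad
\nu=g_0+\frac\tau{50},\qquad \mu=\lambda\Delta-\tau\nu=\mu_0+O(\tau),
\]
and
\begin{align*}
e_\tau(T)&=(1+\tau)V(T)-\lambda|T|+\mu/2,\\
E(A,B)&=Q(A)+\tau Q(A\cup B)-\lambda S+\mu|A|+\tau\nu|B| .
\end{align*}
It suffices to prove
\begin{equation}
E(A,B)+E(B,A)\ge0 .
\label{eq:goal}
\end{equation}
Indeed, after scaling the torus so that $S=2\Delta m$, this bounds the left side of Theorem~\ref{thm:planar} below by $\lambda\Delta m=2GF(\tau)S^2/m$.

Consider a rhombus with half-diagonals $\beta$ and $a\beta$, where $a\ge1$, and place $b$ at its center. Integration over the rectangular cell of $b$ gives $\Gamma=\beta^4(3a^2-1)/(6a)$. Hence the function
\begin{equation}
e_\tau(T)+e_\tau(T')+\tau\bigl(\nu-\Gamma(\xi,0,0)\bigr)
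\label{eq:lozenge}
\end{equation}
of the lozenge $T\cup T'$ equals $8|T|^2\Psi_\tau(a)-2\lambda|T|+\lambda\Delta$ on such rhombi. This expression and its derivatives in $|T|$ and $a$ vanish at $(\Delta,a_\tau)$. By reflection symmetry, the derivatives of \eqref{eq:lozenge} in the four legs are equal at $\xi^*$. Therefore \emph{\eqref{eq:lozenge} and its full gradient in $\xi$ vanish at $\xi^*$}.

\paragraph{Bad Triangles:}
Let $B_1$ be the set of points of $B$ at distance more than $10$ from every bad triangle of $A$. For $b\in B_1$, let $\bar\xi_b$ be the Euclidean norm of the elongations of the triangles of $A$ that meet the disc of radius $10$ about $b$. The points of $A$ that affect $g_A(b)$ lie within $C\bar\xi_b$ of a congruent copy of $H$. In particular,
\begin{equation}
g_A(b)\le g_0+C\eps .
\label{eq:crude}
\end{equation}
If $|x-b|<d_A(x)$ for some $b\in B\setminus B_1$, then either $x$ is in the kite of a side of a bad triangle, or $d_A(x)<2$ and $x$ is within $12$ of a bad triangle. By Lemma~\ref{lem:stability}, the integral of $d_A^2$ over such $x$ is at most $C'\rho(A)$. Thus
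\[
Q(A\cup B)\ge Q(A)-\sum_{b\in B_1}g_A(b)-C'\rho(A).
\]
Lemma~\ref{lem:stability} also gives $|\sum_{T\text{ bad}}(e_\tau-e_0)(T)|\le C'\tau\rho(A)$. Consequently,
\begin{equation}
E(A,B)\ge(1-C'\tau)\rho(A)+Z,\qquad
Z:=\sum_{T\text{ good}}e_\tau(T)+\tau\sum_{b\in B_1}\bigl(\nu-g_A(b)\bigr).
\label{eq:Z}
\end{equation}

\paragraph{Alignment of the Two Quantizers:}
Call $b\in B_1$ \emph{deficient} if $g_A(b)\le g_0-\gamma$, and define deficient points of $A$ symmetrically. Let $n_B$ and $n_A$ be their numbers. Let $I$ be the $L$-neighborhood of all bad triangles and deficient points of both sets. Points outside $I$ are \emph{regular}.

\begin{lemma}\label{lem:align}
For every $\delta>0$ there are $L>50$ and $\gamma>0$ such that, for all sufficiently small $\eps$, the pair $(A,B)$ agrees with a model on the disc of radius $30$ about any regular point, up to moving each point by at most $\delta$.
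\end{lemma}

\begin{proof}
Otherwise, take counterexamples with $L\to\infty$ and $\gamma,\eps\to0$, centered at the regular point. Both triangulations become equilateral on growing discs. Along a subsequence, and after a rigid motion, $A$ converges locally to $H$ and $B$ to $t+H'$, where $H'$ is a rotation of $H$. By continuity of the gain and Lemma~\ref{lem:gain}(a), $t+H'\subset K$. Hence $t+\mathcal G\subset K$, where $\mathcal G$ is the closure of $H+H'$.

The closed group $\mathcal G$ contains $H$ and is invariant under rotation by $\pi/3$, so it is the plane or a triangular lattice. If $\mathcal G\ne H$, its covering radius is at most $(2/\sqrt3)/\sqrt2<1$. This is impossible, because $K$ misses the open unit disc. Thus $H'=H$ and the limit is a model, a contradiction.
\end{proof}

For a regular $b\in B$, choose a Voronoi edge of $A$ nearest to $b$, and use the dual edge as the base of a lozenge. This gives coordinates $v_b$, truncated to $[-1,1]$, and $\eta_b=O(\delta)$. Let $\sigma_b$ be the expression \eqref{eq:forces} evaluated at $v_b$ and the elongations of this lozenge. Call $b$ \emph{central} if $|v_b|\le1/2$, and \emph{lateral} otherwise.

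Assign each triangle $T$ of $A$ to a point of $B$ nearest to its circumcenter. If this point $b$ is regular, call $T$ central or lateral according to the type of $b$. Let $\xi_T$ be its elongations, with side $0$ nearly parallel to the base of $b$, and put $\chi(T)=\chi_{v_b}(\xi_T)$.

A central point is assigned exactly the two triangles of its lozenge. To see this, note that in the nearby model every circumcenter is within $\sqrt3/2+O(\delta)<1$ of the point of its lozenge, while these points are at least $2$ apart.

Collecting the coefficient of each edge elongation $\xi_e$, define $m_e$ by
\[
\sum_{b\text{ regular}}\sigma_b-\sum_{T\text{ central or lateral}}\chi(T)=\sum_em_e\xi_e .
\]
We then have the exact decomposition
\begin{equation}
Z=\sum_{b\text{ central}}Z_b+\sum_{T\text{ lateral}}\bigl[e_\tau(T)-\tau\chi(T)\bigr]
+\tau\sum_{b\text{ lateral}}\bigl[\nu-g_A(b)+\sigma_b\bigr]-\tau\sum_em_e\xi_e+Z_{\rm rest}.
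\label{eq:split}
\end{equation}
Here $Z_{\rm rest}$ contains the terms of \eqref{eq:Z} that are neither central nor lateral, and
\[
Z_b=e_\tau(T)+e_\tau(T')+\tau\bigl(\nu-g_A(b)\bigr)+\tau\sigma_{\rm odd}(v_b)(\xi_1+\xi_2-\xi_3-\xi_4),
\]
with $\sigma_{\rm odd}(v)=(\sigma(v)-\sigma(-v))/2$.

\subsection{Local Estimates}

\paragraph{Central Points:}
Let $u=u_b=\xi-\xi^*$ be the deviation of the lozenge of $b$ from the reference lozenge. Note that $u_i=\xi_i$ on the legs. We claim that
\begin{equation}
Z_b\ge c\bigl(|u_b|^2+\tau\eta_b^2+\tau^2v_b^2\bigr).
\label{eq:central}
\end{equation}
The difference $\Gamma(\xi^*,v,0)-\Gamma(\xi^*,0,0)$ is smooth in $(\tau,v)$, is even in $v$, and vanishes when $\tau=0$ or $v=0$. Its $\tau$-derivative at $\tau=0$ is $\frac34(\sigma_0(v)-\sigma_0(0))=-9c_*v^2$. Since $\Gamma(\xi^*,v,\eta)$ is even in $\eta$, Lemma~\ref{lem:gain}(c) gives
\[
\Gamma(\xi^*,v,\eta)\le\Gamma(\xi^*,0,0)-\bigl(9c_*+O(\tau)\bigr)\tau v^2-c\eta^2 .
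\]
Smoothness also gives
\[
\nabla_\xi\Gamma(\xi^*,v,\eta)-\nabla_\xi\Gamma(\xi^*,0,0)=\nabla_\xi\Gamma(0,v,0)-\nabla_\xi\Gamma(0,0,0)+O(\tau|v|+|\eta|).
\]
By \eqref{eq:forces}, the main term on the right, applied to $u$, is
\[
\sigma_{\rm odd}(v)(\xi_1+\xi_2-\xi_3-\xi_4)-3c_*v^2\bigl(\zeta(u_T)+\zeta(u_{T'})\bigr),
\]
where $u_T,u_{T'}$ are the restrictions of $u$ to the two triangles.

Now use $g_A(b)\le\Gamma$ and expand $Z_b$ about $\xi^*$. The value and gradient of \eqref{eq:lozenge} vanish, and the terms with $\sigma_{\rm odd}$ cancel. We are left with
\begin{align*}
Z_b\ge{}&\mathcal H(u_T)+\mathcal H(u_{T'})+3c_*\tau v^2\bigl(\zeta(u_T)+\zeta(u_{T'})\bigr)+9c_*\tau^2v^2+c\tau\eta^2\\
&-C\bigl(\tau^3v^2+\tau^2|v||u|+\tau|\eta||u|+(\tau+|u|)|u|^2\bigr).
\end{align*}
Since $3\tau v^2\zeta\ge-\frac12\zeta^2-\frac92\tau^2v^4$ and $v^2\le1/4$, the first line is at least $c(|u|^2+\tau\eta^2+\tau^2v^2)$. The error in the second line is at most $C(\sqrt\tau+\eps)$ times the same expression. This proves \eqref{eq:central}.

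\paragraph{Lateral Triangles:}
At the equilateral triangle of side $2$, we have $\mathrm dV=\lambda_0\,\mathrm d|T|$ and $\mathrm d|T|=s/\sqrt3$. The term of $e_\tau$ that is bilinear in $\tau$ and $\xi$ is therefore $\tau(\lambda_0-\frac{17}{18})s/\sqrt3=3c_*\tau s$. Moreover $\Gamma(\xi^*,0,0)=g_0+2\chi_0(\xi_{T^*})+O(\tau^2)$, so the vanishing of \eqref{eq:lozenge} gives
\[
e_\tau(T^*)-\tau\chi_0(\xi_{T^*})=-\frac{\tau^2}{100}+O(\tau^3).
\]
Combining these facts with \eqref{eq:hessian} and \eqref{eq:charge}, and completing squares, yields
\begin{equation}
\begin{aligned}
e_\tau(T)-\tau\chi_v(\xi)={}&c_*\Bigl[\tfrac{10}3\bigl(s-\tfrac34\tau\bigr)^2+\bigl(\zeta-\tfrac32\tau(1-v^2)\bigr)^2+3(\xi_1-\xi_2)^2\Bigr]\\
&+\Bigl[\tfrac94c_*v^2(2-v^2)-\tfrac1{100}\Bigr]\tau^2+O\bigl((\tau+|\xi|)^3\bigr).
\end{aligned}
\label{eq:squares}
\end{equation}
For $1/2\le|v|\le1$, the second bracket is at least $\frac{63}{64}c_*-\frac1{100}>\frac1{50}$. Hence every lateral triangle satisfies
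\begin{equation}
e_\tau(T)-\tau\chi(T)\ge c\bigl(|\xi_T|^2+\tau^2\bigr).
\label{eq:lateralT}
\end{equation}

\paragraph{Lateral Points:}
Compare $A$ with a congruent copy of $H$ that is within $C\bar\xi_b$ of it near $b$. The gain of $b$ in that copy is at most $g_0$. Along the segment between the two configurations, the differential of the gain is uniformly close to \eqref{eq:forces} when $\delta$ is small, by Lemma~\ref{lem:gain}(b) and compactness. Thus $g_A(b)\le g_0+\sigma_b+\omega\bar\xi_b$, where $\omega=\omega(\delta)\to0$ as $\delta\to0$. We may take $\omega\ge\delta$. It follows that
\begin{equation}
\tau\bigl[\nu-g_A(b)+\sigma_b\bigr]\ge\frac{\tau^2}{50}-\omega\tau\bar\xi_b .
\label{eq:lateralb}
\end{equation}

The positive terms in \eqref{eq:central}, \eqref{eq:lateralT} and \eqref{eq:lateralb} add up to at least $c\,\cM(A,B)$, where
\[
\cM(A,B)=\sum_{b\text{ central}}\bigl(|u_b|^2+\tau\eta_b^2\bigr)+\sum_{T\text{ lateral}}|\xi_T|^2+\sum_{b\text{ lateral}}\tau^2 .
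\]

\subsection{Summation}

It remains to bound $Z_{\rm rest}$, the errors $\omega\tau\bar\xi_b$, and the terms $\tau m_e\xi_e$. Call such a term \emph{exposed} if its point, edge or triangle is within distance $25$ of $I$. All terms of $Z_{\rm rest}$ are exposed.

\paragraph{Exposed Terms:}
Each exposed term costs at most $C\tau(\eps+\tau)$. For points this follows from \eqref{eq:crude} and $\bar\xi_b\le C\eps$, and for edges from $|m_e|\le C$ and $|\xi_e|\le\eps$. For good triangles it follows from $e_0\ge0$, since $e_\tau-e_0$ has gradient $O(\tau)$ and, by \eqref{eq:squares}, equals $O(\tau^2)$ at $\xi=0$. In addition, each deficient point of $B$ contributes at least $\gamma\tau$ to $Z_{\rm rest}$.

Good triangles have area bounded below, and every point of $B$ is a vertex of a good or a bad triangle of $B$. By Lemma~\ref{lem:stability}, the number of exposed terms is therefore at most
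\[
C'\bigl(\rho(A)+\rho(B)\bigr)+CL^2(n_A+n_B).
\]

\paragraph{Unexposed Terms near a Lateral Point:}
In a model, every $m_e$ is zero by the definition of $\chi_v$. The coefficients in \eqref{eq:forces} and \eqref{eq:charge} are Lipschitz functions of the point of $K$, including at its vertices. Hence $|m_e|\le C\delta$ for every unexposed edge.

Let $b$ be a lateral point. Its own error, if unexposed, and the unexposed edge terms within distance $5$ of it, total at most $C\omega(\tau^2+\sum|\xi_T|^2)$. The sum runs over boundedly many nearby central or lateral triangles. For a triangle assigned to a central point $b'$, we have $|\xi_T|^2\le2|u_{b'}|^2+C\tau^2$. Since $b$ itself contributes $\tau^2$ to $\cM(A,B)$, all these errors total at most $C\omega\cM(A,B)$.

\paragraph{Unexposed Edges among Central Points:}
Suppose that all points of $B$ within distance $5$ of $e$ are central. If $e$ is a base, then $m_e=0$. Otherwise, with the two lozenges oriented alike, $e$ is a right leg for a point $b$ and a left leg for a point $b'$, and
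\[
m_e=\sigma_{\rm odd}(v_b)-\sigma_{\rm odd}(v_{b'}).
\]
Here we use the rigidity of the second quantizer. The segment $bb'$ is a Delaunay edge of $B$, nearly parallel to a leg. Let $\xi_{bb'}=|b-b'|-2$. If $u_b,u_{b'},\eta_b,\eta_{b'}$ all vanish, then
\[
b'-b=\bigl(a_\tau\beta+(v_{b'}-v_b)/\sqrt3,\ \pm\beta\bigr),\qquad (a_\tau^2+1)\beta^2=4,
\]
so that $|v_b-v_{b'}|\le C|\xi_{bb'}|$. The distance $|b-b'|$ is a smooth function of the side lengths and coordinates. Thus, in general,
\[
|m_e|\le C\bigl(|\xi_{bb'}|+|u_b|+|u_{b'}|+|\eta_b|+|\eta_{b'}|\bigr).
\]
As $e$ is a leg, $|\xi_e|\le|u_b|$, and therefore
\[
\tau|m_e\xi_e|\le C\sqrt\tau\bigl(\xi_{bb'}^2+|u_b|^2+|u_{b'}|^2+\tau\eta_b^2+\tau\eta_{b'}^2\bigr).
\]
When $A$ and $B$ are exchanged, a triangle of $B$ with side $bb'$ is either lateral or central. In the central case $bb'$ is a leg, because the exchange preserves the base direction of the model. In both cases $\xi_{bb'}^2$ is bounded by the corresponding term of $\cM(B,A)$. These errors thus total at most $C\sqrt\tau\,[\cM(A,B)+\cM(B,A)]$.

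\paragraph{Choice of Constants:}
Insert these bounds in \eqref{eq:Z} and \eqref{eq:split}, and add the same inequality with $A$ and $B$ exchanged:
\begin{align*}
E(A,B)+E(B,A)\ge{}&\bigl(c-C\omega-C\sqrt\tau\bigr)\bigl[\cM(A,B)+\cM(B,A)\bigr]\\
&+\tau\bigl(\gamma-CL^2(\eps+\tau)\bigr)(n_A+n_B)+(1-C'\tau)\bigl(\rho(A)+\rho(B)\bigr).
\end{align*}
Choose $\delta$ so that $C\omega<c/2$, and take $L,\gamma$ from Lemma~\ref{lem:align}. Then choose $\eps$ small, with $CL^2\eps<\gamma/2$. All three coefficients are nonnegative for $\tau\le\tau_0$ if $\tau_0$ is small enough. This proves \eqref{eq:goal} and Theorem~\ref{thm:planar}. \qed

\section{High-Rate Coding and Comparison with Scalar Quantization}
\label{sec:coding}

We pass from the plane to the source by the usual localization of high-rate theory \cite{zador1982,gruber2001}. Fix a small $\delta>0$. By the Vitali covering theorem, there are finitely many disjoint compact patches $\Sigma_j$ that cover the surface except for area $\delta$, with the following properties. Each $\Sigma_j$ is a graph of slope at most $\delta$ over a planar square $\Pi_j$ of area $S_j$, and $\varphi_j\le\varphi\le(1+\delta)\varphi_j$ on $\Sigma_j$ for a constant $\varphi_j$. Note that $\sum_j\sqrt{\varphi_j}S_j\to\int\sqrt\varphi$ as $\delta\to0$.

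\subsection{Converse for Arbitrary Codes}

Let $F_N(\tau)$ be the largest constant such that
\begin{equation}
\frac1N\sum_{i=1}^NQ(A_i)+\tau Q\Bigl(\bigcup_iA_i\Bigr)\ge2GF_N(\tau)\frac{S^2}m,\qquad m=\frac1N\sum_i|A_i|,
\label{eq:FN}
\end{equation}
for all flat tori and finite nonempty sets $A_i$. The same inequality holds for sets in a square, by reflecting it to a torus of four times the area. Theorem~\ref{thm:planar} says that $F_2\ge F$ on $[0,\tau_0]$.

\begin{lemma}\label{lem:loesch}
$F_N(\tau)\ge1+\tau/N$. The inequality is strict if $\tau>0$ and $N$ is not Loeschian.
\end{lemma}

\begin{proof}
Scale so that $S=2\sqrt3m$. By Lemma~\ref{lem:stability}, the excess \eqref{eq:excess} is nonnegative for each $A_i$, and for the union dilated by $\sqrt N$. This gives the inequality.

If equality holds with $\tau>0$, then all these excesses are $o(S)$ along a minimizing sequence. For fixed $\eps$ and $L$, the $L$-neighborhoods of the bad triangles then have area $o(S)$. A diagonal argument gives points about which $A_1$ converges locally to a triangular lattice of side $2$, and the union converges to one of side $2/\sqrt N$. The second contains the first. Hence $N$ is a squared distance in a triangular lattice of side $1$, and so is Loeschian.
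\end{proof}

\begin{lemma}\label{lem:converse}
For $\tau\ge0$, every sequence of encoders satisfies $\liminf_{M\to\infty}(\Dm+\tau\Pm)/\Dh\ge F_N(\tau)$.
\end{lemma}

\begin{proof}
Let $Y_i\subset\R^d$ be the set of at most $M$ values of $X_{\rm mmse}$ under seed $i$. Then
\[
d\,\Dm\ge\frac1N\sum_i\mathbb E\operatorname{dist}(X,Y_i)^2,\qquad
d\,\Pm\ge\mathbb E\operatorname{dist}\Bigl(X,\bigcup_iY_i\Bigr)^2 .
\]
Let $r>0$ be less than half the distance between any two patches. Let $A_{ij}$ consist of a fixed $r$-net of $\Pi_j$, together with the nearest-point projections onto $\Pi_j$ of those points of $Y_i$ that lie within $r$ of $\Sigma_j$. The projection does not increase distances. Hence, for $x\in\Sigma_j$, the distance from $x$ to $Y_i$ is at least the distance from its projection to $A_{ij}$.

With $m_j=N^{-1}\sum_i|A_{ij}|$, we have $\sum_jm_j\le M+O(1)$. By \eqref{eq:FN} and the Cauchy--Schwarz inequality,
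\[
d(\Dm+\tau\Pm)\ge2GF_N(\tau)\sum_j\frac{\varphi_jS_j^2}{m_j}\ge2GF_N(\tau)\frac{(\sum_j\sqrt{\varphi_j}S_j)^2}{M+O(1)} .
\]
Let $M\to\infty$ and then $\delta\to0$.
\end{proof}

Together with \eqref{eq:interp} and \eqref{eq:tangent}, this gives
\begin{equation}
\cD_N^-(p)\ge F_N(\tau)-\frac{\tau p}{1-\tau}\quad(0\le\tau<1),\qquad \cD_N^-(0)\ge F_N(1).
\label{eq:converse}
\end{equation}

\subsection{Achievability with Nested Lattices}

As in \cite{lei2025,hussein2026,tian2026}, the seed selects a coset of $\Lambda_c$ in $\Lambda_f$, and the encoder quantizes to that coset. We show that $\cD_N^+(p)$ is at most \eqref{eq:latticevalue} for every pair of index $N$.

\paragraph{General Sources:}
Scale $\Lambda_f$ to unit cell area, and apply this encoder to the uniform source on $[0,n]^2$. It needs $m_n=n^2/N+O(n)$ messages. Appendix~\ref{app:boundary} shows that its anchors, in the unnormalized Euclidean cost, are at most $2NG(\Lambda_c)+O(1/n)$ and $2G(\Lambda_f)+O(1/n)$.

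Fix $n$. Divide the part of the surface outside the patches into $O(\delta M)$ cells of diameter at most $M^{-1/2}$, used for every seed. They contribute $O(\delta/M)$ to each anchor. Allocate the other messages to the patches in proportion to $\sqrt{\varphi_j}S_j$. If $\Sigma_j$ receives $M_j$ messages, cut $\Pi_j$ into $\lfloor\sqrt{M_j/m_n}\rfloor^2$ equal squares, and apply a scaled copy of the fixed encoder to the projection of $X$ in each.

The distortion anchor is the average of the conditional ones. The perception anchor is at most the average of the conditional ones, since couplings can be mixed. After rescaling to side $n$, each conditional source lies on a graph of slope at most $\delta$, and its projected density is uniform up to a factor $1+O(\delta)$. Its anchors therefore tend to those of the flat square as $\delta\to0$, uniformly over the squares. Letting $M\to\infty$, $\delta\to0$ and $n\to\infty$ in this order gives normalized anchors at most $G(\Lambda_c)/G$ and $G(\Lambda_f)/(NG)$. By \eqref{eq:interp}, this proves the claim.

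\paragraph{Two Unit-Circle Samples:}
For this source a single square-wrapped pair suffices. Let $B_c$ be a basis matrix of $\Lambda_c$, scaled to determinant one. Round $(\sqrt M-c)B_c^{-1}$ to an integer matrix $T_M$, where $c$ is a large constant. The lattice $2\pi T_M^{-1}\mathbb Z^2$ contains $2\pi\mathbb Z^2$ and has between $M-O(\sqrt M)$ and $M$ points on the torus. Its shape tends to that of $\Lambda_c$. Take the image of $\Lambda_f$ under the same linear map as the fine lattice. Chords are no longer than arcs, and by central symmetry each centroid is within $O(1/M)$ of its embedded lattice point. The fine-cell coupling of \cite{tian2026} thus gives the same bounds on the anchors.

\subsection{Proofs of the Coding Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:allN}]
Apply \eqref{eq:converse} and Lemma~\ref{lem:loesch} with $\tau=(1-\sqrt{Np})_+$. This gives the bound, and its strictness when $N$ is not Loeschian and $p<1/N$. For Loeschian $N$, use $A_2$ and a similar sublattice of index $N$ in \eqref{eq:latticevalue}.
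\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:lattices}, the checkerboard of aspect ratio $a_\tau$ has
\[
\frac{G(\Lambda_c)}G=F(\tau)-\tau F'(\tau),\qquad \frac{G(\Lambda_f)}{2G}=F'(\tau).
\]
At $p=p(\tau)$, its value \eqref{eq:latticevalue} is \eqref{eq:curve}. The choice $\tau=0$ covers $p\ge3/5$. For $\tau<1$, \eqref{eq:curve} equals $F(\tau)-\tau p/(1-\tau)$, so Lemma~\ref{lem:lattices} and \eqref{eq:tangent} show that no lattice pair does better. For $p=0$ this is Lemma~\ref{lem:lattices} with $\tau=1$.

Set $p_0=p(\tau_0)$. For $p\ge p_0$, Theorem~\ref{thm:planar} and \eqref{eq:converse} give the matching bound for all codes. Since $\cD_{\rm cb}>1$ on $[0,3/5)$ and $\cD_2^-$ is nonincreasing, the threshold is $3/5$.

Finally, suppose that a sequence of encoders is optimal at $p(\tau)$, with $0<\tau\le\tau_0$. By Lemma~\ref{lem:converse}, the normalized form of \eqref{eq:tangent} must be asymptotically tight. Hence $\Pm/\Dh\to F'(\tau)$. As $F'$ is strictly decreasing, this can hold for only one $\tau$.
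\end{proof}

\subsection{Comparison with Scalar Quantization}

The checkerboard with $a=1$ is a pair of scalar quantizers, both shifted by half a step when the shared bit is one. At perfect perception it achieves $9\sqrt3/10\approx1.5588$. The full hexagonal factor $\kappa=5/(3\sqrt3)$, which is $0.167$~dB, would reduce this to $3/2$. By Theorem~\ref{thm:allN}, no code reaches $3/2$. By Theorem~\ref{thm:main}, the best lattice pair has aspect ratio $\sqrt{3/2}$ and achieves $11\sqrt2/10\approx1.5556$, an improvement of $0.009$~dB. With three seed values instead of two, the full hexagonal gain is available again.

\section{Conclusion}
\label{sec:conclusion}

For the two-dimensional sources considered here, the high-rate space-filling gain under a perception constraint depends on the arithmetic of the seed size. For Loeschian sizes, similar sublattices give the optimal tradeoff among all codes. With one shared bit, the gain begins to be lost at the normalized perception level $3/5$. On an interval below that level the optimal tradeoff is \eqref{eq:curve}, and it is attained by a checkerboard whose shape varies with the level.

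Our converse uses compactness and a small weight $\tau$, so it gives no numerical value for $p_0$. Below $p_0$, we have shown that the checkerboard is optimal only among nested lattice pairs. Whether another code improves on it at perfect perception remains open, as does the exact tradeoff for the other non-Loeschian seed sizes.

\begin{appendices}

\section{The Gain in a Triangular Lattice}
\label{app:gain}

We prove Lemma~\ref{lem:gain}. Take the lozenge with vertices $q_1=(0,1)$, $q_2=(\sqrt3,0)$, $q_3=(0,-1)$ and $q_4=(-\sqrt3,0)$. Write $b=(\sqrt3u,\eta)$, so that $v=3u$. By the symmetries of $H$, we may assume $0\le u\le1/3$ and $0\le\eta\le1-3u$. The gain at $q_1$ is zero, so assume $b\ne q_1$.

\paragraph{Four-Point Gain:}
The functions $l_i(x)=|x-q_i|^2-|x-b|^2$ are affine, and $\Gamma$ is the volume between the horizontal plane and the graph of $(\min_il_i)_+$. Consider three of the $q_i$, forming a triangle $T$ with circumcenter $o$ and circumradius $r$. Let $\beta_i$ be the barycentric coordinates of $b$ in $T$, and put $h=r^2-|b-o|^2$. Then $\sum\beta_il_i\equiv h$, so the functions $\beta_il_i/h$ are barycentric coordinates for the triangle bounded by the lines $l_i=0$. That triangle has area $h^2/(16|T||\prod\beta_i|)$. The three graphs meet above $o$ at height $h$. Together with the horizontal plane, they therefore bound a tetrahedron of volume
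\begin{equation}
\frac{|h|^3}{48|T|\,|\prod\beta_i|}.
\label{eq:tetra}
\end{equation}

For $0<u<1/3$, the point $b$ is inside the triangle $q_1q_2q_3$ and inside the circumcircle of $q_1q_3q_4$. The point $q_4$ is inside the circle $bq_1q_3$, and outside the circles $q_1q_2q_3$, $bq_1q_2$ and $bq_2q_3$. The graph of $l_4$ thus cuts exactly one vertex off the tetrahedron of $q_1q_2q_3$, and the removed piece is the tetrahedron of $q_1q_3q_4$. By \eqref{eq:tetra},
\[
\Gamma=\frac{f(u)-f(-u)}{12\sqrt3\,u},\qquad f(u)=\frac{\bigl((1-u)(1+3u)-\eta^2\bigr)^3}{(1-u)^2-\eta^2}.
\]
The quantity being cubed is the denominator plus $4u(1-u)$. Expanding the cube gives, with $z=1-u^2-\eta^2$,
\begin{equation}
\Gamma=g_0\left[1-\eta^2\,\frac{z(z-8u^2)-4u^2\eta^2}{z^2-4u^2\eta^2}\right].
\label{eq:Gamma}
\end{equation}
This extends by continuity to $u=1/3$, and to $u=0$, where it reads $g_0(1-\eta^2)$. For $u,\eta>0$, the condition $\eta\le1-3u$ gives
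\[
z(z-8u^2)\ge12u^2(3-5u)(1-3u)\ge16u^2\eta>4u^2\eta^2 .
\]
Hence $g_H(b)\le\Gamma<g_0$ off $K$.

For $\eta=0$, the cell of $b$ among the four points is the trapezoid with vertices
\[
\Bigl(\frac{v+3}{2\sqrt3},\ \pm\frac{1+v}2\Bigr),\qquad \Bigl(\frac{v-3}{2\sqrt3},\ \pm\frac{1-v}2\Bigr).
\]
They lie on the edges of $K$ dual to the legs. The part $R_i$ of the trapezoid nearest to $q_i$ is thus contained in the Voronoi hexagon of $q_i$, and $g_H(b)=\Gamma=g_0$. This proves (a). For $|v|<1$, the polygons $R_i$ keep their combinatorial type under small perturbations, so $\Gamma$ is smooth. By \eqref{eq:Gamma}, $\partial_\eta^2\Gamma=-2g_0(1-v^2)/(1-u^2)$ at $\eta=0$. This proves (c).

\paragraph{First Variation:}
Near $(H,b)$, the integrand of the gain has uniformly bounded support and is Lipschitz in the points. At each such configuration it is continuously differentiable in the points for almost every $x$. Dominated convergence shows that the gain is $C^1$, with gradient $2\int_{R_i}(q_i-x)\dd x$ in $q_i$, and zero gradient in the other points of $H$. The gradient in $b$ vanishes by (a). The differential is therefore zero on rigid motions of the four vertices, and is a linear form in the five elongations.

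The region $R_2$ is a triangle of area $(1+v)^2/(4\sqrt3)$, with centroid $\bigl((4+v)/(3\sqrt3),0\bigr)$. The gradient in $q_2$ is thus $\bigl((1+v)^2(5-v)/18,\,0\bigr)$. Moving $q_2$ to the right lengthens each right leg at the rate $\sqrt3/2$. This gives the coefficient $\sigma(v)$, and reflection gives $\sigma(-v)$. Finally, the gain is homogeneous of degree four under dilation, so $2[\sigma_0+2\sigma(v)+2\sigma(-v)]=4g_0$. This determines $\sigma_0$ and proves (b). \qed

\section{Nested Lattices on a Square}
\label{app:boundary}

Let $\mathcal C_f\subset\mathcal C_c$ be the centered Voronoi cells, of areas $1$ and $N$. We use Lebesgue measure on $\Pi=[0,n]^2$ and divide by $n^2$ at the end. Constants may depend on the lattices. The label $x\in\Lambda_f$ has encoder cell $(x+\mathcal C_c)\cap\Pi$, and its mass is $1/N$ times the area of this cell. Only $O(n)$ cells are cut by the boundary, which gives the distortion anchor.

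Let $\mathcal J$ be the set of fine points at distance at least $1+\operatorname{diam}\mathcal C_c$ from the complement of $\Pi$. Each $x\in\mathcal J$ is its own centroid and has mass $1$. Couple it with $x+\mathcal C_f$, at cost $2G(\Lambda_f)$. Spread each remaining centroid back over its encoder cell, which moves mass by $O(1)$. It remains to couple the densities
\[
r_c=1_\Pi-\frac1N\sum_{x\in\mathcal J}1_{x+\mathcal C_c},\qquad r_f=1_\Pi-\sum_{x\in\mathcal J}1_{x+\mathcal C_f}.
\]
Both take values in $[0,1]$, are supported within $O(1)$ of $\partial\Pi$, and equal $1$ on the inner band of width one along $\partial\Pi$.

Put $k=N^{-1}1_{\mathcal C_c}-1_{\mathcal C_f}$, so that $r_f-r_c=\sum_{x\in\mathcal J}k(\cdot-x)$. Let $b_1,b_2$ be a basis of $\Lambda_f$. The translates of $k$ by $\Lambda_f$ sum to zero. Cutting $k$ along the fine cells, and moving each piece to $\mathcal C_f$ in steps $\pm b_i$, therefore gives
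\[
k=\sum_{i=1}^2\bigl[k_i-k_i(\cdot-b_i)\bigr]
\]
with $k_i$ bounded and compactly supported. Since $k$ is even, its first moment $-\sum_ib_i\int k_i$ vanishes, and so $\int k_i=0$. By telescoping, $r_f-r_c$ is a signed sum of translates of the $k_i$, located near $\partial\Pi$ and having bounded overlap.

Project both densities radially from the center of $\Pi$ onto $\partial\Pi$, and cut this curve open. The two cumulative distribution functions differ by $O(1)$, because only boundedly many of the mean-zero translates straddle any given point. Both functions increase by at least a fixed amount on each unit interval. The monotone coupling therefore moves mass by $O(1)$, and so does its lift to $\Pi$. The remaining mass is $O(n)$, so the total transport cost is at most $2G(\Lambda_f)n^2+O(n)$.

\end{appendices}

\end{document}
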